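# Escaping Saddle Sets: from Fixed Points to Transient Chaos

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider stochastic processes that follow a vector field with step size $1/n$ under martingale noise. Schoenebeck and Yu showed that such a process leaves a hyperbolic non-attracting fixed point in $O(n\log n)$ steps.

We extend this bound to compact invariant sets that have a dominant expanding bundle and contain no disc tangent to it. These include linearly unstable fixed points and periodic orbits, hyperbolic or not, and chaotic saddles. For fixed points, periodic orbits, and all sets whose dominant bundle is a line, the noise only needs a nondegenerate covariance and a bounded third moment. In these cases we find the sharp constant: the worst-case time to leave a small neighborhood is asymptotically $n\log n/(2\lambda)$, where $\lambda$ is the least top Lyapunov exponent of an invariant measure on the set. When the bundle is a line, we locate the escape time from every point of the set within $O(n)$ steps. For the remaining sets we assume that the covariance is a Hölder function of the state.

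As a consequence, processes with an Axiom A mean field without cycles reach a neighborhood of an attractor in $O(n\log n)$ steps.

## 1 Introduction

A population in which one of $n$ agents revises its choice in each round, and a stochastic gradient method with step size $1/n$, both obey a recursion

$$X(k+1)=X(k)+\frac1n\big(f(X(k))+U(k+1)\big),\tag{SP}$$

with drift $f$ and centered noise $U$. For $O(n)$ steps the process stays near a solution of its mean-field equation

$$\frac{d}{dt}x=f(x).\tag{ODE}$$

The two separate near unstable invariant sets, where a solution can remain forever but the process cannot.

Schoenebeck and Yu [20, Theorem 4.3] showed that, under bounded nondegenerate noise, the process leaves a hyperbolic non-attracting fixed point in $O(n\log n)$ steps. They also gave a lower bound of the same order and a convergence theorem for gradient-like fields.

Two questions remain. What is the constant? And does the bound hold when the obstacle is not a hyperbolic point? The second question is delicate for a chaotic saddle. Its stable set is a fractal family of sheets, so noise that pushes the process off one sheet may push it onto another.

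**Our results** We call a compact invariant set a *saddle set* if it has a dominant expanding bundle $E^u$ and contains no disc tangent to $E^u$. The other directions may contract, be neutral, or expand more slowly. Let $\chi$ be the slowest expansion rate in $E^u$.

Theorem 4.3 bounds the escape time by $n\log n/(2\gamma)$ for every $\gamma<\chi$, in each of three cases:

- the set lies in a submanifold tangent to the other directions;
- $\dim E^u=1$;
- the covariance of the noise is a Hölder function of the state.

The theorem of [20] is contained in the first case. In the first two cases the covariance may depend on the whole past, so the process need not have a diffusion approximation.

The constant is sharp for fixed points, for periodic orbits, and whenever $\dim E^u=1$ (Corollary 4.5). In the last case, escape from a point of the set occurs within $O(n)$ steps of the moment when the flow has stretched $E^u$ by $\sqrt n$ (Theorem 4.4). Section 5 derives global convergence, and Section 6 gives applications.

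## 2 Related Work

**Small-noise diffusions:** Kifer [13] found the leading constant of the exit time of a diffusion from a hyperbolic fixed point, and Bakhtin [1] obtained a limit law. Hu and Li [11] treat chains of saddles of a Morse function. Turner [21] studies Markov jump processes near a planar saddle. At a hyperbolic fixed point our constant agrees with Kifer's.

For larger sets the closest work is Kifer [14], who identifies the limit of the principal eigenvalue with a topological pressure under hyperbolicity assumptions. A logarithmic exit time is thus to be expected for diffusions near hyperbolic sets. The pressure governs the far tail of the exit time, whereas our leading constant is a Lyapunov exponent. We assume neither hyperbolicity nor transition densities.

**Stochastic approximation:** With decreasing steps, the process almost surely avoids unstable equilibria [16, 18], unstable periodic orbits [4], and normally hyperbolic repelling sets [3, 19]. With constant steps, Benaïm [2] shows that stationary laws concentrate on attractors, including for Axiom A fields. These results do not give escape times.

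**Stochastic gradient descent:** The bounds of [9, 12, 8] concern strict saddles of gradient fields. They track the dependence on the dimension, which we keep fixed.

**Techniques:** Cones, graph transforms and distortion estimates are classical [10, 6, 17], as is their use for random compositions of maps [22]. Our first case adapts the two-trajectory argument of Jin et al. [12]. Lemma 4.1 uses a barrier of Krylov–Safonov type [15] and Lindeberg's replacement method.

## 3 Preliminaries

Throughout, $n$ is a large integer and $\epsilon=n^{-1/2}$. The field $f:\mathbb R^d\to\mathbb R^d$ has a locally Lipschitz derivative, and $\varphi_t$ is its flow. The process is adapted to a filtration $\mathcal F(k)$.

The noise is *well-behaved* on a set if there are $\alpha,D>0$ such that, whenever $X(k)$ is in that set,

$$\mathbb E[U(k+1)\mid\mathcal F(k)]=0,\qquad \mathbb E[\|U(k+1)\|^3\mid\mathcal F(k)]\le D^3,\tag{1}$$

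$$\operatorname{Cov}[U(k+1)\mid\mathcal F(k)]\succeq\alpha I.\tag{2}$$

These are the conditions used in the proofs of [20], with boundedness relaxed to a moment bound. Well-behaved noise is *Hölder* if, for some $a\in(0,1]$ and some $a$-Hölder matrix field $\Sigma\succeq\alpha I$,

$$\big\|\operatorname{Cov}[U(k+1)\mid\mathcal F(k)]-\Sigma(X(k))\big\|\le Dn^{-a}.$$

### 3.1 Dynamical systems

Write $\sigma_{\min}$ for the least singular value.

**Definition 3.1** (Saddle set). A nonempty compact invariant set $K$ is a *saddle set* if it has a continuous invariant splitting $\mathbb R^d=E^u_x\oplus E^c_x$, with $u=\dim E^u\ge1$, such that:

1. for some $c>0$, all $x\in K$ and all $t\ge0$,
$$\sigma_{\min}(\nabla\varphi_t|_{E^u_x})\ge c\,e^{ct}\max\{1,\|\nabla\varphi_t|_{E^c_x}\|\};$$
2. $K$ contains no *unstable disc*, meaning a $C^1$ disc of dimension $u$ that is everywhere tangent to $E^u$.

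We call $K$ *thin* if it lies in an embedded $C^1$ submanifold whose tangent space at each $x\in K$ is contained in $E^c_x$. Thinness implies condition 2.

Let $\lambda_1(\mu)$ be the top Lyapunov exponent of an ergodic invariant measure $\mu$ on $K$. We define

$$\chi=\lim_{t\to\infty}\frac1t\min_{x\in K}\log\sigma_{\min}(\nabla\varphi_t|_{E^u_x}),\qquad \lambda=\inf_\mu\lambda_1(\mu).$$

The limit exists by superadditivity, and $0<\chi\le\lambda$. There are two main families of examples.

*Fixed points and periodic orbits.* Suppose $\nabla f$ has an eigenvalue with positive real part at a fixed point. Let $E^u$ be the sum of the generalized eigenspaces of maximal real part, and $E^c$ the sum of the others. The point is then a thin saddle set, and $\chi=\lambda$ is that real part. The same construction with Floquet exponents applies to a linearly unstable periodic orbit.

*Basic sets.* A basic set is a hyperbolic fixed point, or a transitive, locally maximal hyperbolic set with dense periodic orbits. Take $E^u$ to be its unstable bundle, and let $E^c$ consist of the stable and flow directions. An unstable disc shrinks exponentially in backward time, so it contains a local unstable manifold. A basic set that contains a local unstable manifold is an attractor [6, Section 5]. Hence every basic set that is not an attractor is a saddle set.

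### 3.2 Notations

Let $N_r=\{x:\operatorname{dist}(x,K)\le r\}$ and $T_r=\min\{k:X(k)\notin N_r\}$. "With high probability" means with probability $1-o(1)$ as $n\to\infty$.

The constants in our upper bounds do not depend on $n$ or the initial state, and they depend on the noise only through $\alpha,D,a,\Sigma$. The bounds therefore apply conditionally at any stopping time. In particular, a uniform high-probability bound $T\le\tau$ gives $\mathbb ET\le(1+o(1))\tau$ by restarting.

## 4 Main results

For small $r$, the time $T_r$ does not change if we cut off $f$ away from $K$ and use Gaussian noise after the process leaves a neighborhood of $K$. In the proofs for this section we may thus assume that $f$ has compact support and that the noise conditions hold everywhere, with $\Sigma$ bounded.

### 4.1 Short term behavior

Fix an integer $\ell\ge1$, and put $g=\varphi_\ell$ and $\xi_j=X(j\ell n)$. We call the steps from $\xi_j$ to $\xi_{j+1}$ a *block*.

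**Lemma 4.1** (One block). *Let the noise be well-behaved and $X(0)=x$. For large $n$:*

1. *$\mathbb E\max_{i\le\ell n}\|X(i)-\varphi_{i/n}(x)\|\le C_0\epsilon$. This part needs only (1).*
2. *For every $R$ there is $p>0$ such that $\Pr[\|\xi_1-y\|\le2\epsilon]\ge p$ whenever $\|y-g(x)\|\le R\epsilon$.*
3. *If the noise is Hölder, there are matrix fields $C^{-1}I\preceq\Gamma_n\preceq CI$, $a$-Hölder uniformly in $n$, such that for every 1-Lipschitz $h$ and a standard Gaussian vector $Z$,*
$$\big|\mathbb Eh\big((\xi_1-g(x))/\epsilon\big)-\mathbb Eh\big(\Gamma_n(x)^{1/2}Z\big)\big|\le Cn^{-a/6}.$$

The proof is in Appendix A. Part 1 with $\ell=1$ and a union bound show that, for each $\theta>0$, with high probability

$$\|X(jn+i)-\varphi_{i/n}(X(jn))\|\le n^{\theta-1/2}\quad\text{for all } i\le n,\ j\le\log^2n.\tag{3}$$

### 4.2 Escaping saddle sets

In this subsection $K$ is a saddle set and the noise is well-behaved near $K$. We begin with the lower bound.

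**Proposition 4.2** (Lower bound). *Let $\mu$ be an ergodic invariant measure on $K$. For $\mu$-almost every $x$, every $r>0$ and every $\gamma>\lambda_1(\mu)$, a process started within $O(\epsilon)$ of $x$ has $T_r\ge n\log n/(2\gamma)$ with high probability.*

Our main theorem is the upper bound.

**Theorem 4.3** (Escaping saddle sets). *Suppose that one of the following holds:*

- *(a) $K$ is thin;*
- *(b) $u=1$;*
- *(c) the noise is Hölder near $K$.*

*For every $\gamma\in(0,\chi)$ there are $r,C>0$ such that, for all large $n$ and every initial state,*

$$\mathbb E\Big[\Big(T_r-\frac{n\log n}{2\gamma}\Big)_+\Big]\le Cn.$$

Applying the theorem with a slightly larger rate and using Markov's inequality gives $T_r\le n\log n/(2\gamma)$ with high probability, for small $r$.

When $u=1$ we can locate the escape time much more precisely. For $x\in K$ let

$$t_n(x)=\min\{t\ge0:\|\nabla\varphi_t|_{E^u_x}\|\ge\sqrt n\}.$$

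**Theorem 4.4** (Escape window). *Let $u=1$ and let $r$ be small enough. For all $B,\eta>0$ there is $C$ such that, for all large $n$ and every $x\in K$, a process with $\|X(0)-x\|\le B\epsilon$ satisfies*

$$\Pr\big[\,|T_r-n\,t_n(x)|>Cn\,\big]\le\eta.$$

Let $\tau_r(n)$ be the supremum of $\mathbb ET_r$ over initial states. These may be restricted to a lattice of mesh $O(\epsilon)$, as in agent-based models.

**Corollary 4.5** (Sharp constant). *Let $K$ be a linearly unstable fixed point, a linearly unstable periodic orbit, or a saddle set with $u=1$. Then*

$$\lim_{r\to0}\liminf_{n\to\infty}\frac{\tau_r(n)}{n\log n}=\lim_{r\to0}\limsup_{n\to\infty}\frac{\tau_r(n)}{n\log n}=\frac1{2\lambda}.$$

*If $K$ is the largest invariant set in some neighborhood, then $\tau_r(n)\sim n\log n/(2\lambda)$ for every small fixed $r$.*

We prove Theorem 4.4 in Appendix C, and Proposition 4.2 and Corollary 4.5 in Appendix E.

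The idea behind cases (a) and (b) of Theorem 4.3 is as follows. Within $O(\epsilon)$ of any state there is a target from which the flow escapes even under geometrically growing errors. The noise hits this target with constant probability. Because the permitted errors grow, an attempt that fails usually fails early, so only the successful attempt costs order $n\log n$. In case (c) we instead compare the process with a composition of random diffeomorphisms and estimate the volume that survives.

To make this precise, fix $\gamma<\chi$ and choose $\ell$ so large that

$$\Lambda:=e^{\gamma\ell}\ge4,\qquad \sigma_{\min}(\nabla g|_{E^u_x})\ge10\max\{\Lambda,\|\nabla g|_{E^c_x}\|\}\quad(x\in K).\tag{4}$$

Put $k_0=\lceil\log_\Lambda(1/\epsilon)\rceil$ and $\nu=\min\{j:\xi_j\notin N_r\}$. An *$s$-chain from $y$* is a sequence $(z_i)_{i\ge0}$ with

$$\|z_0-y\|\le s,\qquad \|z_i-g(z_{i-1})\|\le2^is\quad(i\ge1).\tag{5}$$

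*Proof of Theorem 4.3.* We use Lemmas 4.6 and 4.7, stated below. Since $T_r\le\ell n\nu$ and $\ell nk_0\le n\log n/(2\gamma)+\ell n$, it suffices to prove $\mathbb E(\nu-k_0)_+\le C$.

*Cases (a) and (b).* Let $s=\max\{2,2C_0\}\epsilon$. For each point of the grid $s\mathbb Z^d$, fix a target given by Lemma 4.6.

An attempt starting at block $j$ uses the target $y$ of a grid point nearest to $g(\xi_j)$. It checks the inequalities (5) in order for $z_i=\xi_{j+1+i}$, $0\le i\le k_0+m$. At the first violation it fails, and a new attempt starts. If there is no violation, one of these $z_i$ lies outside $N_r$.

We have $\|y-g(\xi_j)\|\le(R+\sqrt d)s$. By Lemma 4.1(2), check $0$ passes with conditional probability at least some $p>0$. By Lemma 4.1(1) and Markov's inequality, check $i\ge1$ fails with conditional probability at most $2^{-i-1}$.

Thus each attempt succeeds with conditional probability at least $p/2$. The conditional expected number of blocks it loses by failing is at most $1+\sum_{i\ge1}(i+1)2^{-i-1}=5/2$. The total number $W$ of blocks in failed attempts therefore satisfies

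$$\mathbb EW\le5/p.\tag{6}$$

Since $\nu\le W+k_0+m+1$, the claim follows.

*Case (c).* Lemma 4.7 gives $\Pr[\nu>2k_0]\le q:=C/k_0$, uniformly in the initial state. Restarting gives $\Pr[\nu>2k_0i]\le q^i$. Using the lemma again,

$$\mathbb E(\nu-k_0)_+=\sum_{k\ge k_0}\Pr[\nu>k]\le1+C+2k_0\sum_{i\ge1}q^i=O(1).\qquad\square$$

The two lemmas are proved in Appendices C and D.

**Lemma 4.6** (Targets). *In cases (a) and (b) there are $r,R>0$ and an integer $m$ with the following property. For every small $s>0$ and every $x\in\mathbb R^d$, there is $y$ with $\|y-x\|\le Rs$ such that every $s$-chain from $y$ is outside $N_r$ at some index $i\le\log_\Lambda(1/s)+m$.*

**Lemma 4.7** (Survival). *In case (c) there are $r,C>0$ such that $\sum_{k=k_0+1}^{2k_0}\Pr[\nu>k]\le C$ for all large $n$ and every initial state.*

## 5 Convergence beyond gradient-like functions

We now allow the mean field to have recurrent sets other than fixed points.

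**Theorem 5.1.** *Let $\mathcal X$ be a compact set that is positively invariant for the flow and the process, and let (1) hold on $\mathcal X$. Let $K_1,\dots,K_m\subset\mathcal X$ be disjoint compact invariant sets. Suppose that:*

1. *a continuous $V:\mathcal X\to\mathbb R$ has a constant value $V_i$ on each $K_i$, and $V(\varphi_1(x))<V(x)$ for $x\notin\bigcup_iK_i$;*
2. *$K_1,\dots,K_q$ satisfy the hypotheses of Theorem 4.3, with rates $\chi_1,\dots,\chi_q$.*

*Then from every initial state, the hitting time of any fixed neighborhood $O$ of $\bigcup_{i>q}K_i$ is at most*

$$\Big(\sum_{i\le q}\frac1{2\chi_i}+o(1)\Big)n\log n,$$

*with high probability and in expectation.*

*Proof.* Fix $\gamma_i<\chi_i$. Choose $r_1$ so that the sets $N_{r_1}(K_i)$ are disjoint and lie in $O$ for $i>q$. By Theorem 4.3 we may also require that, for $i\le q$, the process leaves $N_{r_1}(K_i)$ within $n\log n/(2\gamma_i)$ steps with high probability. Choose $r$ with $\varphi_t(N_r(K_i))\subset N_{r_1/2}(K_i)$ for $0\le t\le1$.

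Put $\Delta=V-V\circ\varphi_1$. Pick $b>0$ such that $\Delta\ge3b$ outside $\bigcup_iN_r(K_i)$, and such that no number $V_i\pm b$ is among $V_1,\dots,V_m$. Pick $r'\le r$ with $|V-V_i|<b$ on $\mathcal X\cap N_{r'}(K_i)$.

Work on the event (3) with $\theta=1/4$, and put $z_j=X(jn)$. Then

$$V(z_{j+1})\le V(z_j)-\Delta(z_j)+o(1).$$

For $c=V_i\pm b$, compactness gives $\max_{V\le c}V\circ\varphi_1<c$. So once $V(z_j)\le c$, this remains true.

Suppose $z_j$ enters $N_{r'}(K_i)$ with $i\le q$. From then on $V\le V_i+b$. As long as $z_j\in N_r(K_i)$, the whole process stays in $N_{r_1}(K_i)$. With high probability this sojourn therefore lasts at most $n\log n/(2\gamma_i)$ steps.

At the end of the sojourn, $z_j$ is outside all the sets $N_r(K_{i'})$. Hence $V(z_{j+1})\le V_i-b$, and the sequence never returns to $N_{r'}(K_i)$.

There are thus at most $q$ sojourns before $O$ is reached. Between them $\Delta$ is bounded below by a positive constant, so each intervening stretch takes $O(n)$ steps. The total fits within the horizon of (3). Let $\gamma_i\uparrow\chi_i$, and restart to bound the expectation. $\square$

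**Corollary 5.2** (Axiom A without cycles). *Let $\mathcal X$ be as above, with $\varphi_t(\mathcal X)\subset\operatorname{int}\mathcal X$ for $t>0$. Suppose the chain recurrent set in $\mathcal X$ is a finite disjoint union of basic sets, and the noise is Hölder near those that are not attractors. Then the process reaches any fixed neighborhood of the union of the attractors in $O(n\log n)$ steps, with high probability and in expectation. If $d\le3$, or if every basic set is a single orbit, well-behaved noise suffices.*

*Proof.* Conley's theorem [7] provides a continuous function that is constant on each chain class and strictly decreasing along orbits off the chain recurrent set. The basic sets that are not attractors are saddle sets by Section 3.1, so Theorem 5.1 applies. Single orbits are thin. When $d\le3$, any other basic set has nonzero stable, flow and unstable directions, so $u=1$. $\square$

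## 6 Applications

We revisit the three settings of [20]. We write $O_P(n)$ for an error whose ratio to $n$ is tight.

**Evolutionary game theory:** The logit dynamics of the $2\times2$ coordination game with noise level $\eta<1/2$ has $f'(1/2)=1/(2\eta)-1$ and positive variance near $1/2$. By Theorem 4.4, the escape time from the mixed equilibrium is

$$\frac{\eta}{1-2\eta}\,n\log n+O_P(n).$$

**Opinion formation dynamics:** Consider smooth majority-like node dynamics on two communities, with edge weights $p>q>0$, $p+q=1$. Let $\beta>1$ be the slope of the update function at $1/2$. At the balanced state the eigenvalues are $\beta-1$ and $(p-q)\beta-1$, and the covariance is the identity. The escape time from this state is therefore

$$\frac{n\log n}{2(\beta-1)}+O_P(n).$$

This includes the value $p-q=1/\beta$, which [20] excludes because the point is not hyperbolic.

**Stochastic gradient descent:** Let $f=-\nabla F$ with $F\in C^3$. A compact manifold of critical points, on which the Hessian has a constant positive number of negative eigenvalues, is a thin saddle set. Such manifolds arise from continuous symmetries of $F$. Under well-behaved noise they are left in $O(n\log n)$ steps.

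**Remark 6.1.** Our results have three limitations.

1. For sets that are not thin and have $u\ge2$, we do not know whether the Hölder condition can be removed.
2. When $\chi<\lambda$ our two bounds differ by a constant factor. The upper bound cannot be improved in general. To see this, take a hyperbolic attractor with expansion rate above $b>0$ and add a coordinate with $\dot z=bz$. Its copy in $\{z=0\}$ is a saddle set with $\chi=b$. From $z=0$, the martingale $(1+b/n)^{-k}z(k)$ has variance $O(1/n)$, so escape takes at least $(1-o(1))n\log n/(2b)$ steps.
3. The dimension is fixed, and we give no explicit threshold for $n$.

## A Proof of Lemma 4.1

*Part 1.* This is the usual mean-field estimate (compare [5]). The discrete Gronwall inequality bounds the maximum by $C/n+(C/n)\max_{i\le\ell n}\|\sum_{j\le i}U(j)\|$. Doob's $L^2$ inequality finishes the proof.

For the other parts, note that $X(i+1)=\varphi_{1/n}(X(i))+U(i+1)/n+O(n^{-2})$. Telescoping $\varphi_{\ell-i/n}(X(i))$ and using Taylor's formula gives

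$$\xi_1=g(x)+\epsilon M_{\ell n}+\mathcal R,\qquad M_k=\epsilon\sum_{i<k}B_iU(i+1),\qquad \mathbb E\|\mathcal R\|\le C/n,\tag{7}$$

where $B_i=\nabla\varphi_{\ell-(i+1)/n}(\varphi_{1/n}(X(i)))$. The matrices $B_i$ are $\mathcal F(i)$-measurable, and they and their inverses are bounded. Hence $Q_i=\operatorname{Cov}[B_iU(i+1)\mid\mathcal F(i)]$ satisfies $\alpha'I\preceq Q_i\preceq CI$ for some $\alpha'>0$.

*Part 2.* Let $v=(y-g(x))/\epsilon$ and $\zeta_i=M_i-iv/(\ell n)$. Put $q(z)=(1-\|z\|^2)_+$ and $h=q^4$. Then $h$ has bounded third derivatives, and

$$\nabla h=-8q^3z,\qquad \nabla^2h=48q^2zz^\top-8q^3I.$$

For a large constant $C'=C'(R)$ it follows that

$$\tfrac12\operatorname{tr}(Q_i\nabla^2h)-v\cdot\nabla h/\ell\ge q^2\big(24\alpha'(1-q)-Cq\big)\ge-C'h.$$

By Taylor's formula and (1),

$$\mathbb E[h(\zeta_{i+1})\mid\mathcal F(i)]\ge(1-C'/n)h(\zeta_i)-Cn^{-3/2}.$$

Therefore $\Pr[\|M_{\ell n}-v\|<1]\ge\mathbb Eh(\zeta_{\ell n})\ge e^{-C'\ell}-o(1)$. By (7), $\Pr[\|\mathcal R\|>\epsilon]=o(1)$, and the claim follows.

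*Part 3.* Let $\bar B_i$ be $B_i$ with $X(i)$ replaced by $\varphi_{i/n}(x)$. Define

$$\bar Q_i=\bar B_i\Sigma(\varphi_{i/n}(x))\bar B_i^\top,\qquad \Gamma_n(x)=\frac1n\sum_{i<\ell n}\bar Q_i.$$

These fields have the stated bounds and regularity. By part 1, $\mathbb E\|Q_i-\bar Q_i\|\le Cn^{-a/2}$.

Mollify the test function $h$ at scale $b$. The result $\tilde h$ is within $Cb$ of $h$, and its second and third derivatives are bounded by $C/b$ and $C/b^2$. Let $h_i$ be the convolution of $\tilde h$ with the centered Gaussian law of covariance $\frac1n\sum_{i\le j<\ell n}\bar Q_j$. Taylor's formula gives

$$|\mathbb Eh_{i+1}(M_{i+1})-\mathbb Eh_i(M_i)|\le C\big(b^{-1}n^{-1-a/2}+b^{-2}n^{-3/2}\big).$$

Sum over $i$, take $b=n^{-a/6}$, and use (7). $\square$

## B Geometry near a saddle set

Let $P_x$ be the projection onto $E^u_x$ along $E^c_x$. Extend it continuously, as a projection of rank $u$, to some $N_{\rho_0}$. One way is to extend its entries and take the spectral projection for the eigenvalues near $1$. This also extends the splitting. Put $\bar P=\max\|P_x\|$.

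The *slope* of a vector $v$ at $x$ is $\|v-P_xv\|/\|P_xv\|$. The cone $\mathcal C_x$ consists of $0$ and the vectors of slope at most $1$. Let $L-1$ bound both $\|\nabla g\|$ and the Lipschitz constant of $\nabla g$.

Write a matrix $A$ in blocks, using the splitting at $x$ in the domain and the splitting at $y$ in the range. Call $A$ *admissible from $x$ to $y$* if $\|A\|\le L$ and

$$\sigma_{\min}(A_{uu})\ge8\max\{\Lambda,\|A_{uc}\|,\|A_{cu}\|,\|A_{cc}\|\}.$$

By (4) and compactness, there is $0<\rho<\min\{1,\rho_0\}$ such that $y\in N_{\rho_0}$ and $A$ is admissible from $x$ to $y$ whenever

$$x\in N_\rho,\qquad\|y-g(x)\|\le\rho,\qquad\|A-\nabla g(x)\|\le\rho.\tag{8}$$

Put $\delta=\rho/(4L)$.

**Lemma B.1** (Cones and distortion).

1. *If $A$ is admissible from $x$ to $y$ and $0\ne v\in\mathcal C_x$, then $Av$ has slope at most $2/7$ at $y$. Moreover $\|P_yAv\|\ge7\Lambda\|P_xv\|$ and $\|Av\|\ge2\Lambda\|v\|$.*
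2. *There is $C_1\ge1$ with the following property. Let $A_j,A_j'$ be admissible from $x_j$ to $x_{j+1}$ for $0\le j<k$, with $\sum_j\|A_j-A_j'\|\le1$. Let $F,F'\subset\mathcal C_{x_0}$ be $u$-planes. Then the Jacobians of $A_{k-1}\cdots A_0|_F$ and $A'_{k-1}\cdots A'_0|_{F'}$ differ by a factor of at most $C_1$. If $u=1$, then also $\|A_{k-1}\cdots A_0\|\le C_1\|A'_{k-1}\cdots A'_0|_{F'}\|$.*

*Proof.* Let $\sigma=\sigma_{\min}(A_{uu})$. The $E^u$ component of $Av$ has norm at least $\frac78\sigma\|P_xv\|$. The other component has norm at most $\frac28\sigma\|P_xv\|$. Since $\|v\|\le2\|P_xv\|$, part 1 follows.

A $u$-plane in the cone is the graph of a linear map $H$ with $\|H\|\le1$. Its image is the graph of $\hat H=(A_{cu}+A_{cc}H)(A_{uu}+A_{uc}H)^{-1}$. The identity

$$\hat H_1-\hat H_2=(A_{cc}-\hat H_2A_{uc})(H_1-H_2)(A_{uu}+A_{uc}H_1)^{-1}$$

shows that $H\mapsto\hat H$ is $\frac12$-Lipschitz. It is also uniformly Lipschitz in $A$.

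The successive images of $F$ and $F'$ therefore satisfy

$$\|H_{j+1}-H'_{j+1}\|\le\tfrac12\|H_j-H_j'\|+C\|A_j-A_j'\|.$$

So $\sum_j\|H_j-H_j'\|$ is bounded. The logarithm of the one-step Jacobian is uniformly Lipschitz in $(A,H)$, which gives the comparison. The last claim holds because every unit vector is a difference of two cone vectors of bounded length. $\square$

A *plaque* of radius $t\le\delta$ at $x$ is a set

$$\{x+v+h(v):v\in E^u_x,\ \|v\|\le t\},$$

where $h$ is a $C^1$ map into $E^c_x$ with $h(0)=0$ and $\|\nabla h\|\le1$.

A *$\kappa$-perturbation* is a map $\tilde g$ with $\|\tilde g-g\|_{C^2}\le\kappa$. We always take $\kappa\le\rho/2$ and so small that these maps are diffeomorphisms. For perturbations $g_1,g_2,\dots$ we write $G_j=g_j\circ\dots\circ g_1$.

**Lemma B.2** (Graph transform). *Let $W_0$ be a plaque of radius $t$ at $x_0$, and suppose $x_j=G_j(x_0)\in N_\rho$ for $j<k$. There are plaques $W_j\subset g_j(W_{j-1})$ of radius $t$ at $x_j$, for $1\le j\le k$. Every $y\in G_k^{-1}(W_k)$ satisfies*

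$$\|G_j(y)-x_j\|\le2t\Lambda^{j-k}\qquad(j\le k),$$

*and Lemma B.1(2) applies to the derivatives along the orbits of $y$ and $x_0$.*

*Proof.* By (8), $\nabla g_1$ and its averages over segments in $\bar B(x_0,2\delta)$ are admissible from $x_0$ to $x_1$. Chords of $W_0$ lie in $\mathcal C_{x_0}$. Hence

$$v\mapsto P_{x_1}\big(g_1(x_0+v+h(v))-x_1\big)$$

fixes $0$ and expands distances by at least $7\Lambda$. It is an injective local diffeomorphism, and its image contains the ball of radius $t$. Over that ball, $g_1(W_0)$ is a graph of slope at most $2/7$. This defines $W_1$, and we iterate.

Chords grow by at least $2\Lambda$ at each step, which gives the distance bound. The differences of the derivatives along the two orbits then sum to at most $2L\delta\le1$. $\square$

The next lemma is where we use the absence of unstable discs.

**Lemma B.3** (Every plaque leaks). *For each $t\in(0,\delta]$ there are $0<r\le\rho/(3L)$ and $m$ such that every plaque of radius $t$ contains a point $y$ with $g^j(y)\notin N_{3r}$ for some $0\le j\le m$.*

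*Proof.* Otherwise, for each large $m$ there is a plaque of radius $t$ whose iterates up to time $m$ lie in $N_{1/m}$. By Lemma B.2, its $m$th iterate contains a plaque $W^m$ of radius $t$, with center $x^m$ and graph function $h_m$.

Pass to a subsequence with $x^m\to x\in K$. By Arzelà–Ascoli, we may assume that the maps

$$\Phi_m(v)=x^m+P_{x^m}v+h_m(P_{x^m}v),\qquad v\in E^u_x,\ \|v\|\le t/2,$$

converge uniformly to a map $\Phi$. Its image is a graph contained in $K$.

Suppose $z^m\in W^m$ tends to $z$, and the tangent planes of $W^m$ at $z^m$ tend to $F$. Lemma B.2 gives, for every $j$,

$$\nabla g^{-j}(z)F\subset\mathcal C_{g^{-j}(x)},\qquad\|g^{-j}(z)-g^{-j}(x)\|\le2t\Lambda^{-j}.$$

For large $j$, this plane has slope at most $2$ at $g^{-j}(z)$. By (4), $F$ has slope at most $2\cdot10^{-j}$ at $z$. Thus $F=E^u_z$.

It follows that $\nabla\Phi_m(v)$ converges uniformly to the inverse of $P_x:E^u_{\Phi(v)}\to E^u_x$, which is continuous in $v$. So $\Phi$ parametrizes an unstable disc in $K$, a contradiction. $\square$

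## C Proofs of Lemma 4.6 and Theorem 4.4

*Proof of Lemma 4.6 in case (a).* By thinness, short chords of $K$ have limiting directions in $E^c$. So there is $\delta_1\le\delta$ such that no distinct $z,z'\in K$ with $\|z'-z\|\le2L\delta_1$ have $z'-z\in\mathcal C_z$. By compactness, there is $r\le\rho/2$ such that

$$z,z'\in N_r,\ \ z'-z\in\mathcal C_z\quad\Longrightarrow\quad\|z'-z\|\notin[\delta_1,2L\delta_1].\tag{9}$$

If $x\notin N_{2r}$, take $y=x$. Otherwise let $e\in E^u_x$ be a unit vector and $R$ a large constant. We claim that $x$ or $x+Rse$ is a valid target.

If not, there are $s$-chains $(z_j)$ and $(z_j')$ from these two points that stay in $N_r$ for $j\le J=\lceil\log_\Lambda(1/s)\rceil$. Since $\Lambda\ge4$, their errors up to index $J$ are at most $2\sqrt s\le\rho$. Put $w_j=z_j'-z_j$. We show by induction that

$$w_j\in\mathcal C_{z_j},\qquad \tfrac12Rs\Lambda^j\le\|w_j\|<\delta_1.$$

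This holds for $j=0$ when $R$ is large and $s$ is small.

For the induction step, let $A_j$ be the average of $\nabla g$ over $[z_j,z_j']$. By (8) it is admissible from $z_j$ to $z_{j+1}$. Moreover

$$\|w_{j+1}-A_jw_j\|\le2^{j+2}s\le8\|w_j\|/R.$$

For large $R$, Lemma B.1(1) gives $w_{j+1}\in\mathcal C_{z_{j+1}}$ and $\Lambda\|w_j\|\le\|w_{j+1}\|\le2L\|w_j\|$. Then (9) forces $\|w_{j+1}\|<\delta_1$.

At $j=J$ we obtain $R/2<\delta_1$, a contradiction. $\square$

For the rest of this appendix let $u=1$, and put $J_k(x)=\|\nabla g^k(x)|_{E^u_x}\|$. While the orbit is in $N_\rho$, we have $2\Lambda\le J_{k+1}/J_k\le L$.

**Lemma C.1** (Tracking). *There are $c_2,C_2>0$ with the following property. Suppose $x_j=g^j(x)\in N_\rho$ for $j<k$, and $sJ_k(x)\le c_2$. Then every $s$-chain from $x$ satisfies*

$$\|z_j-x_j\|\le C_2sJ_j(x)\quad(j\le k),\qquad L\sum_{j\le k}\|z_j-x_j\|\le\rho.$$

*Proof.* Take $C_2=2C_1$ and $c_2=\rho/(2LC_2)$. Since $J_j$ grows geometrically, the first bound implies the second, also for partial sums.

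Assume the first bound for indices below $j$. For $i<j$, let $A_i$ be the average of $\nabla g$ over $[x_i,z_i]$. Then $\sum_{i<j}\|A_i-\nabla g(x_i)\|\le\rho$. So these matrices are admissible along the orbit of $x$, and Lemma B.1(2) gives $\|A_{j-1}\cdots A_i\|\le C_1J_j/J_i$. Summing the errors in (5),

$$\|z_j-x_j\|\le C_1sJ_j\sum_{i\le j}2^i/J_i\le2C_1sJ_j.\qquad\square$$

*Proof of Lemma 4.6 in case (b).* Take $r,m$ from Lemma B.3 with $t=\delta$. Choose $b\in(0,1)$ such that

$$C_1L^{m+1}b\le\min\{c_2,r/C_2\}.$$

If $x\notin N_{3r}$, take $y=x$. Otherwise let $k=k_s(x)$ be the first index with $g^k(x)\notin N_{3r}$ or $sJ_k(x)\ge b$. For small $s$ we have $k\le\log_\Lambda(1/s)+1$ and $sJ_k(x)\le Lb$.

If $g^k(x)\notin N_{3r}$, again take $y=x$. Otherwise apply Lemma B.2 to the straight plaque of radius $\delta$ along $E^u_x$. The plaque $W_k$ has length at most $4\delta$. By distortion, $g^{-k}(W_k)$ is a segment through $x$ of length at most

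$$4\delta C_1/J_k(x)\le Rs,\qquad R:=4\delta C_1/b.$$

By Lemma B.3, this segment contains a point $y$ whose orbit leaves $N_{3r}$ by time $k+m$.

In both situations, let $k'\le k+m$ be the first time that the orbit of $y$ is outside $N_{3r}$. Lemma B.1(2) gives $\|\nabla g^j(y)\|\le C_1J_j(x)$ for $j\le k$. Hence $sJ_{k'}(y)\le C_1L^{m+1}b$.

By Lemma C.1, every $s$-chain from $y$ has $\|z_{k'}-g^{k'}(y)\|\le r$. Therefore

$$z_{k'}\notin N_r,\qquad k'\le k_s(x)+m.\tag{10}$$

This proves the lemma with $m+1$ in place of $m$. $\square$

*Proof of Theorem 4.4.* Fix any $\gamma<\chi$, and let $r$ be at most the radius just obtained. Put $x_j=g^j(x)$ and $k_*=\min\{k:J_k(x)\ge\sqrt n\}$. Geometric growth of $J_k$ gives $\ell k_*=t_n(x)+O(1)$, uniformly in $x\in K$. Constants below may depend on $B,\eta,r$.

*Lower bound.* Let $B'$ be a large constant. By Lemma 4.1(1) and a union bound, $(\xi_j)$ is a $B'\epsilon$-chain from $x$ with probability at least $1-\eta/3$. On this event, Lemma C.1 gives

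$$\|\xi_j-x_j\|\le C\Lambda^{j-k_*}\qquad(j\le k_*-C').$$

By Lemma 4.1(1), the deviations from the flow inside these $O(\log n)$ blocks are $o(1)$ with high probability. Enlarging $C'$ gives $T_r\ge\ell n(k_*-C')$.

*Upper bound.* Run the attempts from the proof of Theorem 4.3, with the targets constructed above. By (6), there is a constant $j_0$ such that the successful attempt starts at a block $j\le j_0$ with probability at least $1-\eta/3$. On the chain event, the grid point $x'$ used by this attempt satisfies $\|x'-x_{j+1}\|\le B''\epsilon$ for a constant $B''$.

Let $i$ be the largest index with $B''\epsilon J_i(x_{j+1})\le c_2$. Then $J_i(x_{j+1})$ is comparable to $\sqrt n$, and $i\le k_*+O(1)$.

The orbit of $x'$ is a $B''\epsilon$-chain from $x_{j+1}$, and $E^u_{x'}\subset\mathcal C_{x_{j+1}}$ for large $n$. So Lemmas C.1 and B.1(2) give $J_i(x')\ge c\sqrt n$. After index $i$, this quantity grows geometrically for as long as the orbit stays in $N_\rho$. Hence $k_s(x')\le k_*+O(1)$, and (10) gives $T_r\le\ell n(k_*+O(1))$. $\square$

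## D Proof of Lemma 4.7

We first prove a deterministic estimate.

**Lemma D.1** (Surviving volume). *There are $0<r\le\rho/(3L)$ and $\kappa,C>0$ with the following property. Let $g_1,g_2,\dots$ be $\kappa$-perturbations, $\Pi$ an affine $u$-plane, and $y_0\in\Pi$. Define*

$$\Pi_k=\{y\in\Pi:\ G_j(y)\in N_r\text{ for }0\le j\le k,\ \ \Pi-y\subset\mathcal C_y\}.$$

*Let $\omega$ be the measure on $\Pi$ with density $\epsilon^{-u}e^{-\|y-y_0\|/\epsilon}$. Then $\sum_{k\ge k_0}\omega(\Pi_k)\le C$.*

*Proof.* Apply Lemma B.3 with $t=\delta/(10\bar P)$ to obtain $r,m$. Choose $t'\in(0,t]$ and $\kappa$ with $L^m(2t'+m\kappa)\le r$.

Every plaque of radius $\delta$ then has a *hole*. This is a piece over a ball of radius $t'$, inside the subplaque of radius $2t$, all of whose points leave $N_{2r}$ within $m$ iterations of any $\kappa$-perturbations. The hole carries at least a fixed positive fraction of the volume of the plaque.

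Fix $k\ge k_0$. For $x\in\Pi_k$, apply Lemma B.2 to the plaque of radius $\delta$ at $x$ contained in $\Pi$. For $\tau\le\delta$, let $\Omega(x,\tau)\subset\Pi$ be the preimage under $G_k$ of the subplaque of $W_k$ of radius $\tau$.

Let $d_k$ be the intrinsic distance on $G_k(\Pi)$, pulled back to $\Pi$. A path from the center of a subplaque to its boundary has length at least $\tau/\bar P$. The lift of a radius has length at most $2\tau$. Therefore

$$\{d_k(x,\cdot)<\tau/\bar P\}\subset\Omega(x,\tau)\subset\{d_k(x,\cdot)\le2\tau\}.$$

Choose a maximal family $\{x_i\}\subset\Pi_k$ with pairwise $d_k$-distances at least $\delta/\bar P=10t$. The sets $\Omega(x_i,\delta)$ cover $\Pi_k$, and the sets $\Omega(x_i,2t)$ are disjoint. Let $H_k$ be the disjoint union of the preimages of the corresponding holes.

On each $\Omega(x_i,\delta)$, the Jacobian of $G_k|_\Pi$ varies by a bounded factor. So does the density of $\omega$, because this set has diameter at most $4\delta\Lambda^{-k}\le\epsilon$. Hence

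$$\omega(\Pi_k)\le C\,\omega(H_k).$$

Choose $m'$ with $2\delta\Lambda^{-m'}\le r$. By Lemma B.2, a point of $H_k$ stays in $N_{2r}$ up to time $k-m'$. It leaves $N_{2r}$ by time $k+m$. Its first exit time thus lies in $(k-m',k+m]$, so no point belongs to more than $m+m'$ of the sets $H_k$. Since $\omega(\Pi)$ is a constant, the lemma follows. $\square$

*Proof of Lemma 4.7.* Take $r$ from Lemma D.1. We prove the statement with radius $r/2$, and may assume $\xi_0=x\in N_{r/2}$.

*Step 1: comparison with a Gaussian chain.* Mollify $\Gamma_n^{1/2}$ at scale $n^{-1/10}$. The resulting field $S$ is bounded and uniformly positive definite, with

$$\|S-\Gamma_n^{1/2}\|_\infty\le Cn^{-a/10},\qquad\|S\|_{C^2}\le Cn^{1/5}.$$

Let $Y_j=g(Y_{j-1})+\epsilon S(Y_{j-1})Z_j$, where the $Z_j$ are independent standard Gaussian vectors. Fix a Lipschitz function $\psi$ with $1_{N_{r/2}}\le\psi\le1_{N_r}$, and put

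$$v_k(y)=\mathbb E\Big[\prod_{j=1}^k\psi(Y_j)\ \Big|\ Y_0=y\Big].$$

The transition laws from $y$ and $y'$ are within $C\|y-y'\|/\epsilon$ in total variation. So $v_k$ and $\psi v_k$ are $C/\epsilon$-Lipschitz, with $C$ independent of $k$. Lemma 4.1(3) now gives

$$\big|\mathbb E[(\psi v_k)(\xi_{j+1})\mid\mathcal F(j\ell n)]-v_{k+1}(\xi_j)\big|\le Cn^{-a/10}.$$

Telescoping, and using $0\le\psi\le1$, we obtain

$$\Pr[\nu>k]\le\mathbb E\prod_{j=1}^k\psi(\xi_j)\le v_k(x)+Ckn^{-a/10}.\tag{11}$$

*Step 2: survival of the Gaussian chain.* Start $Y$ at $x$, and note that $g(x)\in N_\rho$. Outside an event of probability $O(1/n)$, we have $\|Z_j\|\le n^{1/10}$ for all $j\le2k_0$. For large $n$, the maps $g_j=g+\epsilon S(\cdot)Z_{j+1}$ with $1\le j<2k_0$ are then $\kappa$-perturbations. Put $g_j=g$ for larger $j$.

On the same event, $\|Y_1-g(x)\|\le Cn^{-2/5}$. Hence the plane $\Pi=Y_1+E^u_{g(x)}$ satisfies $\Pi-Y_1\subset\mathcal C_{Y_1}$. For $k\le2k_0$, the event $Y_1,\dots,Y_k\in N_r$ therefore implies $Y_1\in\Pi_{k-1}$.

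Condition on $\Pi$ and on $Z_2,Z_3,\dots$. The conditional law of $Y_1$ is Gaussian on $\Pi$, with covariance between $C^{-1}\epsilon^2I$ and $C\epsilon^2I$. It is bounded by $C\omega$ when $y_0$ is its mean. Lemma D.1 gives

$$\sum_{k=k_0+1}^{2k_0}v_k(x)\le C+O(k_0/n).$$

Finally, sum (11) over the same range of $k$. The added error is $O(k_0^2n^{-a/10})=o(1)$. $\square$

## E Proofs of Proposition 4.2 and Corollary 4.5

*Proof of Proposition 4.2.* Choose a rational $b$ with $\lambda_1(\mu)<b<\gamma$, and put

$$H(x)=\sup_{k\ge0}e^{-bk}\|\nabla\varphi_k(x)\|,$$

where $k$ ranges over integers. By the subadditive ergodic theorem, $H$ is finite almost everywhere.

The chain rule shows that $\log H\circ\varphi_1-\log H$ is bounded. By Birkhoff's theorem, $j^{-1}\log H(\varphi_j(x))$ converges almost everywhere. By invariance of $\mu$ it tends to $0$ in measure, so the limit is $0$. Fix such an $x$, and write $x_j=\varphi_j(x)$.

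Let $k_1=\lceil\log n/(2\gamma)\rceil$ and $\theta=(1-b/\gamma)/12$. For large $n$,

$$\|\nabla\varphi_{k-j}(x_j)\|\le n^\theta e^{b(k-j)}\qquad(0\le j\le k\le k_1).$$

Put $w_k=X(kn)-x_k$ and $e_0=w_0$. On the event (3),

$$w_{k+1}=\nabla\varphi_1(x_k)w_k+e_{k+1},\qquad\|e_{k+1}\|\le n^{\theta-1/2}+C\|w_k\|^2.$$

We claim that $\|w_k\|\le n^{3\theta-1/2}e^{bk}$ for $k\le k_1$. In this range the right side is $O(n^{-3\theta})$. So if the claim holds below $k$, then $\|e_j\|\le2n^{\theta-1/2}e^{bj}$ for $j\le k$. It follows that

$$\|w_k\|\le2(k+1)n^{2\theta-1/2}e^{bk}\le n^{3\theta-1/2}e^{bk}.$$

This proves the claim. Together with (3), it keeps the process within $o(1)$ of $K$ for $nk_1$ steps. $\square$

*Proof of Corollary 4.5.* For fixed points and periodic orbits, Section 3.1 gives a splitting with $\chi=\lambda$.

If $u=1$, then $\log\|\nabla\varphi_t|_{E^u_x}\|$ is the integral along the orbit of the continuous function $\langle e,\nabla f\,e\rangle$, where $e$ is a unit vector in $E^u$. Take orbit segments of growing length that minimize this integral. A weak limit of their empirical measures is invariant and gives the function mean $\chi$. Some ergodic component has mean at most $\chi$, and by domination this mean is its top exponent. So again $\chi=\lambda$.

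Theorem 4.3 and Proposition 4.2 now give the first assertion.

Suppose that $K$ is the largest invariant set in $N_{2r_0}$, and the noise is well-behaved there. Given $\gamma<\lambda$, choose $r$ such that $T_r\le n\log n/(2\gamma)$ with high probability. By compactness, there is an integer $m$ such that every orbit segment of duration $2m$ in $N_{2r_0}$ has its midpoint in $N_{r/2}$.

On the event (3) with $\theta=1/4$, every stretch of $2mn$ steps within its horizon is $o(1)$-close to an orbit segment. So a process that stays in $N_{r_0}$ until step $k+mn$ stays in $N_r$ during the steps from $mn$ to $k$. Applying the bound on $T_r$ from step $mn$ gives, with high probability,

$$T_{r_0}\le \frac{n\log n}{2\gamma}+2mn+1.$$

Restart to bound the expectation, and let $\gamma\uparrow\lambda$. Proposition 4.2 supplies the matching lower bound. $\square$
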